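# Linear Loops with One Coin are a Normal Form for Probabilistic Programs, and Their Positive Almost-Sure Termination over the Reals is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper separates randomization from computation in all discrete probabilistic programs with natural-number inputs, preserving output distributions but not running times. Apart from an initialization and one final division per output, every such program is equivalent to a loop whose body is a fixed sampler and whose only test is a polynomial inequality. It is also equivalent to a linear loop in which a fair coin chooses between two fixed integer matrices. Finishing all sampling before computing is in general impossible. For linear loops with two diagonalizable integer matrices and two guard inequalities, finiteness of the expected runtime on all inputs is shown to be $\Pi^0_3$-complete over the integers and $\Pi^1_1$-complete over the reals. Almost-sure termination on all real inputs is Turing equivalent to the universal halting problem.

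## 1 Introduction

A probabilistic program interleaves coin tosses with ordinary computation. Kaminski and Katoen [9] proved that almost-sure termination (AST) of such programs is $\Pi^0_2$-complete and classified the problems of bounding and computing expected outcomes. In their reductions, randomization and computation are kept apart. This led them to ask whether *all* probabilistic programs have a normal form with that property. They also asked which subclasses are easier to analyze, and what happens under non-determinism.

This paper constructs such a normal form. It lies inside a class that one would expect to be easy, that of the loops

$$\texttt{while}\ (Cx>0)\ \{\ \{x:=Mx\}\ [1/2]\ \{x:=Rx\}\ \}\tag{1}$$

with integer matrices $C,M,R$. We then determine how hard these loops are to analyze.

For general programs, positive almost-sure termination (PAST), i.e., finiteness of the expected runtime, is $\Sigma^0_2$-complete on one input and $\Pi^0_3$-complete on all rational inputs [10]. Majumdar and Sathiyanarayana [11] showed that PAST becomes $\Pi^1_1$-complete when non-determinism is added. They also gave a normal form that preserves PAST, in which every coin toss either stops the program or lets it continue. All these reductions use a Turing-complete language.

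Known results for simple loops point the other way. If $M=R$ in (1), then termination on all inputs is decidable over the reals [21] and over the integers [5]. AST and PAST are decidable for constant-probability programs [7]. Closest to our work, Meyer and Giesl [13] decide PAST of (1) on all integer, rational or real inputs when $M$ and $R$ are diagonalizable and commute. Prob-solvable loops, whose bodies have moments computable in closed form, are a main target of automated termination analysis [15].

Undecidable problems can be encoded in matrix products, as is well known from probabilistic automata [18, 3], and Post's correspondence problem has been encoded in affine probabilistic loops [16]. Such encodings detect whether a suitable run from a given state *exists*. A normal form has to reproduce every output probability exactly. A lower bound for termination on all inputs has to cope with inputs that encode nothing at all.

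We establish the following results.

1. **Normal form.** Fix the numbers of natural-number inputs and rational outputs. Every program has the same output distribution as a Prob-solvable loop whose body is one fixed sampler without tests (Theorem 4). The same holds for one fixed loop (1) with guard $x_1>x_2$, where the program enters only through the initial values (Theorem 5). In both cases each output is read off as a quotient of two variables. The first form extends to non-determinism (Corollary 1). Running times are not preserved.
2. **Sampling first is not enough.** The schema of [9], an almost-surely terminating sampler followed by an ordinary program, does not even realize all termination probabilities (Theorem 3).
3. **Hardness.** For loops (1) with diagonalizable $M$ and $R$, at most two guard inequalities and a sufficiently large fixed dimension, the classification is:

| | one integer input | all integer or all rational inputs | all real inputs |
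|---|---|---|---|
| AST | $\Pi^0_2$-complete | $\Pi^0_2$-complete | $\Pi^0_2$-hard and in $\Delta^0_3$ |
| PAST | $\Sigma^0_2$-complete | $\Pi^0_3$-complete | $\Pi^1_1$-complete |

The first two columns are the same as for unrestricted programs. The last entry shows that dropping commutativity alone takes the decidable problem of [13] out of the arithmetical hierarchy. Neither non-determinism nor a test in the loop body is needed.

In the normal form, the loop records a random tape and keeps guessing certificates that the simulated program halts on it. A wrong guess only costs time, so no probability is lost. For PAST we use the idea from [10, 11] of compensating an unlikely run by a long delay. The new ingredient is that the only update able to enlarge the delay also erases the certificate checker. This makes malformed inputs harmless.

## 2 Preliminaries

We use the classes $\Sigma^0_n,\Pi^0_n,\Delta^0_n$ of the arithmetical hierarchy. A set is in $\Pi^1_1$ if it is defined by an arithmetical formula preceded by a universal quantifier over functions $\mathbb N\to\mathbb N$. Hardness refers to many-one reductions, and no $\Pi^1_1$-hard set is arithmetical. By Post's theorem, $\Delta^0_3$ consists of the sets decidable with an oracle for the $\Pi^0_2$-complete universal halting problem $\mathcal{UH}$.

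We write $W_e$ for the $e$-th recursively enumerable (r.e.) set of tuples of the appropriate length.

**Theorem 1 (Complete Sets [19]).**

1. *$\{e \mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete. Consequently, $\{e\mid \text{for every } j,\ \{n\mid (j,n)\in W_e\}\text{ is finite}\}$ is $\Pi^0_3$-complete.*
2. *For every $\mathcal A\in\Pi^1_1$ there are uniformly decidable trees $\mathcal T_e\subseteq\mathbb N^*$ such that $e\in\mathcal A$ iff $\mathcal T_e$ has no infinite branch.*
3. *Some decidable tree has an infinite branch but no computable one.*

**Theorem 2 (Davis, Putnam, Robinson, Matiyasevich [12]).** *For every r.e. set $S$ of tuples of natural numbers there is an integer polynomial $D$ such that $\vec a\in S$ iff $D(\vec a,\vec b)=0$ for some tuple $\vec b$ of natural numbers.*

We need two further facts. The first-order theory of the ordered field $\mathbb R$ is decidable [20]. Chaitin's number $\Omega\in(0,1)$ is the limit of a computable increasing sequence of rationals and is Martin-Löf random [6]. The latter means that no algorithm, given a rational $\varepsilon>0$, enumerates rational intervals of total length at most $\varepsilon$ that cover $\Omega$.

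## 3 Probabilistic Programs and Linear Loops

Programs are those of [9]. They are built from assignments to non-negative rational variables, concatenation, while-loops, and choices $\{P_1\}[p]\{P_2\}$ with rational $p$. Programs without such choices are *ordinary*.

**Definition 1 (Output Distributions).** Let $P$ have input variables $z_1,\dots,z_l$ and output variables $v_1,\dots,v_m$. All non-input variables start at $0$. The **output distribution** of $P$ on $\vec z\in\mathbb N^l$ assigns to each rational tuple the probability that $P$ terminates with that tuple in $v_1,\dots,v_m$. Its total mass is the **termination probability**. Two programs are **equivalent** if their output distributions agree on every $\vec z\in\mathbb N^l$.

Equivalent programs have the same expected outcomes, to which non-terminating runs contribute $0$. The setting of [9] is $l=0$.

**Definition 2 (Linear Loops).** A **linear loop** consists of a finite alphabet $\Gamma$, positive rational probabilities $p_a$ summing to one, matrices $M_a\in\mathbb Z^{d\times d}$ for $a\in\Gamma$, and an integer matrix $C$ with $d$ columns and at least one row. While $Cx>0$ holds in every component, the loop draws a letter $a$ and executes $x:=M_ax$.

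For $w=a_1\cdots a_t$ put $M_w=M_{a_t}\cdots M_{a_1}$. Let $\omega$ be an infinite sequence of independent letters and $\omega_{\le t}$ its prefix of length $t$. The **runtime** $T_x\in\mathbb N\cup\{\infty\}$ on $x\in\mathbb R^d$ is the least $t$ for which $CM_{\omega_{\le t}}x>0$ fails. The loop is **AST** on $x$ if $\Pr(T_x<\infty)=1$, and **PAST** on $x$ if $\mathrm E(T_x)<\infty$.

As in [13, 21], the variables of a linear loop may be negative. In our normal forms they are natural numbers, so these forms are programs in the sense of [9].

**Definition 3 (Elementary Loops).** A loop (1) is **elementary** if $M^2=M$ and $R$ is a permutation matrix.

Both matrices of an elementary loop are diagonalizable over $\mathbb C$. To obtain such loops we adapt the block-matrix technique for reducing many matrices to two (see, e.g., [4, 3]). On $\Gamma=\{1,\dots,k\}$, call $p_a=2^{-a}/(1-2^{-k})$ the **standard probabilities**. Each of them is at least $2^{-k}$.

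**Lemma 1 (Two Matrices Suffice).** *Let $L$ be a linear loop with standard probabilities and guard $C'Hx>0$, for integer matrices $C'$ and $H$. One can compute an elementary loop $L'$ with variables $(h,x^0,\dots,x^k)$ and guard $C'h>0$ such that, for $\iota(x)=(Hx,x,0,\dots,0)$:*

1. *The final value of $h$ in $L'$ on $\iota(x)$ has the same distribution as the final value of $Hx$ in $L$ on $x$. In particular the termination probabilities agree. Moreover, $L'$ is PAST on $\iota(x)$ iff $L$ is PAST on $x$.*
2. *For every subring $\mathbb S\subseteq\mathbb R$, the loop $L'$ is AST (PAST) on all inputs over $\mathbb S$ iff $L$ is.*

*If $H$ and all $M_a$ are non-negative, then so is $M$.*

**Proof:** Let $R$ fix $h$ and move the block $x^j$ to position $j+1 \bmod (k+1)$. With $M_0$ the identity, let
$$M(h,x^0,\dots,x^k)=\iota\Big(\sum_{j=0}^kM_jx^j\Big).$$
Since $M\iota(x)=\iota(x)$, we have $M^2=M$.

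From $\iota(x)$, applying $R$ exactly $i$ times and then $M$ leads to $\iota(M_jx)$, where $j=i\bmod(k+1)$. The probability of the residue $j$ is proportional to $2^{-j}$. Cut the coin tosses into rounds, each ending at the first application of $M$ with $j\neq0$. The rounds are independent and identically distributed, and have finite expected length. Each performs one step of $L$ with the standard probabilities, and $h$ changes only at its end. Together with Wald's identity this proves (1).

From an arbitrary input over $\mathbb S$, either $L'$ stops at once, or its first application of $M$ takes it to one of at most $k+1$ states $\iota(x)$ with $x$ over $\mathbb S$. This takes two steps in expectation. Hence (2) follows from (1). ∎

## 4 Separating Randomization from Computation

The most direct separation would complete all sampling before the computation starts. We first rule this out. The obstruction is closely related to Janicki's result that reordered computable numbers are not Martin-Löf random [8], and the proof is a covering argument in the style of [2].

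**Theorem 3 (Sampling First is Not Enough).** *There is a program without inputs whose termination probability differs from that of $P_1;P_2$ for every almost-surely terminating $P_1$ and every ordinary $P_2$.*

**Proof:** Consider the program that draws the binary digits of a uniform real and stops once it has verified that this real is below $\Omega$. It terminates with probability $\Omega$.

Now list the terminating runs of $P_1$ effectively, with probabilities $p_0,p_1,\dots$ summing to one. Then $P_1;P_2$ terminates with probability $\beta=\sum_{i\in W}p_i$, where $W$ is the r.e. set of runs after which $P_2$ halts.

Given $\varepsilon>0$, find $N\ge1$ with $\sum_{i<N}p_i>1-\varepsilon$. Enumerate $W$ and keep the partial sum. First output the interval $[0,\varepsilon/N]$. Whenever the sum leaves the latest interval, output the closed interval of length $\varepsilon/N$ that starts at the current sum.

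Between two outputs, either an index $i<N$ is enumerated, or indices $i\geq N$ of total weight above $\varepsilon/N$ are. Each case occurs at most $N$ times. So there are at most $2N+1$ intervals, their total length is at most $3\varepsilon$, and the last one contains $\beta$. Hence $\beta\ne\Omega$. ∎

Sampling must therefore be allowed to continue. It need not, however, depend on the program in any way.

**Definition 4 (Separated Form).** For an integer polynomial $G$ and $e\in\mathbb N$, the program $\mathrm{Sep}_G(e)$ is:

```
r := 0;  s := 1;  y_1 := 0;  ...;  y_k := 0;
while (G(e, z, r, s, y) > 0) {
    s := 3s;  {r := 3r + 1} [1/2] {r := 3r + 2};
    {y_1 := y_1 + 1} [1/2] {y_1 := 0};
    ...
    {y_k := y_k + 1} [1/2] {y_k := 0}
};
v_1 := y_4 / y_3;  ...;  v_m := y_{m+3} / y_3
```

The pair $(r,s)$ stores a word. The **code** of $\sigma\in\{1,2\}^*$ is $(\langle\sigma\rangle,3^{|\sigma|})$, where $\langle\sigma\rangle$ is the number with ternary digits $\sigma$. If $(r,s)$ is the code of $\sigma'$, then
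$$\sigma\text{ is a prefix of }\sigma'\iff 0\le r\cdot3^{|\sigma|}-\langle\sigma\rangle\cdot s<s.\tag{2}$$
Indeed, the right side says that the first $|\sigma|$ ternary digits of $r/s=0.\sigma'000\ldots$ spell $\sigma$, and $\sigma$ contains no zero.

We now fix $G$, depending only on $l$ and $m$. By Theorem 2 there is an integer polynomial $D(e,\vec z,y_1,\dots,y_k)$ with
$$(\vec z,y_1,\dots,y_{m+3})\in W_e\iff\exists y_{m+4},\dots,y_k\in\mathbb N\colon D(e,\vec z,\vec y)=0.$$
Put
$$\delta=ry_2-y_1s,\qquad G=\delta\,(\delta-s+1)+s^2D^2.$$
For natural arguments with $s\ge1$, the first summand exceeds $-s^2$, and it is non-positive iff $0\le\delta\le s-1$. Therefore
$$G\le0\iff D=0\ \text{ and }\ 0\le\delta<s.\tag{3}$$

A **tape machine** is a deterministic machine with input $\vec z$ and read access to a tape $\theta\in\{1,2\}^{\mathbb N}$. If it halts, it outputs $m$ non-negative rationals.

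**Lemma 2 (Simulation).** *From a tape machine one can compute an index $e$ with the following property. Let $(r_t,s_t)_{t\in\mathbb N}$ be codes of prefixes of $\theta$ whose lengths tend to infinity. Let $(\vec y_t)_{t\in\mathbb N}$ visit every point of $\mathbb N^k$ infinitely often. Then $G(e,\vec z,r_t,s_t,\vec y_t)\le0$ for some $t$ iff the machine halts on $\vec z$ and $\theta$. At every such $t$, its output is $(y_4/y_3,\dots,y_{m+3}/y_3)$.*

**Proof:** Let $W_e$ consist of the tuples $(\vec z,\langle\sigma\rangle,3^{|\sigma|},n_0,\dots,n_m)$ such that the machine halts on $\vec z$ after inspecting only cells of the tape prefix $\sigma$, and outputs $(n_1/n_0,\dots,n_m/n_0)$ with least common denominator $n_0$. This set is r.e., uniformly in the machine.

If $G\le0$ at time $t$, then by (3) the counters describe such a halting computation. By (2) and (3), its $\sigma$ is a prefix of $\theta$. So the machine halts on $\theta$ with the stated output.

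Conversely, suppose it halts on $\theta$ using the prefix $\sigma$. Then some zero $\vec y$ of $D(e,\vec z,\cdot)$ describes this computation. This $\vec y$ occurs at a time when the stored prefix extends $\sigma$, and at that time $G\le0$. ∎

**Theorem 4 (Normal Form).** *From every program $P$ with $l$ inputs and $m$ outputs one can compute $e$ such that $P$ is equivalent to $\mathrm{Sep}_G(e)$. This remains true if the $2^{k+1}$ joint outcomes of the choices in the loop body are given arbitrary fixed positive probabilities.*

**Proof:** Let a tape machine simulate $P$ as follows. It extracts fair bits by von Neumann's method [17], reading digits in pairs and discarding equal pairs. It resolves a choice with probability $p$ by generating bits of a uniform real until the comparison with $p$ is settled. If the digits are independent and identically distributed, and both values are possible, then both procedures finish almost surely. The machine then has the output distribution of $P$. Take $e$ from Lemma 2.

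*Partial correctness:* Run the loop body forever, ignoring the guard. The digits appended to $r$ form such a random tape $\theta$.

Given $\vec y\in\mathbb N^k$, put $n=1+\max_jy_j$. Consider $n$ iterations in which counter $j$ is first reset $n-y_j$ times and then incremented $y_j$ times. They produce $\vec y$ regardless of the past and have a fixed positive probability. Hence, almost surely, every $\vec y$ occurs infinitely often.

On this event, Lemma 2 shows that $\mathrm{Sep}_G(e)$ terminates iff the machine halts on $\theta$, with the same output. Since the event has probability one, no independence between tape and counters is needed.

*Total correctness:* The machine is computable from $P$, and $e$ is computable from the machine. ∎

For given $\vec z$, the loop of $\mathrm{Sep}_G(e)$ is Prob-solvable in the sense of [15, Definition 1]. Next we remove its remaining non-linearity.

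**Theorem 5 (Linear Normal Form).** *For all $l$ and $m$ there are a dimension $d$, an idempotent matrix $M\in\mathbb N^{d\times d}$, a permutation matrix $R$, and a vector $U$ of polynomials with natural coefficients, with the following property. From every program $P$ with $l$ inputs and $m$ outputs one can compute $e$ such that $P$ is equivalent to*

```
x := U(e, z);
while (x_1 > x_2) { {x := Mx} [1/2] {x := Rx} };
v_1 := x_4 / x_3;  ...;  v_m := x_{m+3} / x_3
```

*If all outputs of $P$ are integers, then $x_3=1$ on termination.*

**Proof:** Introduce one variable for each monomial in $e,\vec z,r,s,\vec y$ of degree at most $\deg G$, including the constant monomial. Each joint outcome of the body of $\mathrm{Sep}_G(e)$ is an affine substitution with natural coefficients. It does not raise degrees, so it acts on the monomials by a matrix over $\mathbb N$.

Write $G=G^+-G^-$, where $G^+$ and $G^-$ have natural coefficients. Let $H$ map the vector of monomials to $(G^+,G^-,y_3,\dots,y_{m+3})$, and let $C'=(1,-1,0,\dots,0)$. By the last sentence of Theorem 4, we may give the joint outcomes the standard probabilities.

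Now apply Lemma 1, and let $U(e,\vec z)$ be the image under $\iota$ of the initial vector of monomials. The last claim holds because $y_3$ is the least common denominator. ∎

**Remark 1.** No such theorem can preserve PAST. Consider the program that sets $v:=2$ and then squares $v$ until a fair coin shows heads. It takes finitely many steps in expectation, yet $\mathrm E(\log v)=\infty$. In the form of Theorem 5 we have $\log v\le c\,(T+1)$ for a constant $c$, which forces $\mathrm E(T)=\infty$.

Lemma 2 does not depend on who writes the tape, so it also covers non-determinism.

**Corollary 1 (Non-Determinism).** *Let $P$ also contain binary non-deterministic choices $\square$. Insert*
$$s:=3s;\ \{r:=3r+1\}\ \square\ \{r:=3r+2\}$$
*at the start of the body of $\mathrm{Sep}_G(e)$. For some $e$ computable from $P$, and on every input, this program and $P$ have the same set of output distributions under history-dependent randomized schedulers.*

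**Proof:** The tape now alternates between scheduler digits and fair digits. Let the machine read it from left to right. It resolves $\square$ by the next scheduler digit and probabilistic choices by the next fair digits, skipping digits of the other kind. The counters do not depend on the scheduler. So by Lemma 2 the loop almost surely agrees with the machine.

Every scheduler for $P$ can be imitated by the loop: when a scheduler digit is used, the earlier digits determine the history of $P$ up to that choice.

Conversely, fix a scheduler for the loop. After each history, let $P$ take the left branch of $\square$ with the conditional probability that the simulation does so. Fair digits are independent of everything before them, so the probabilistic choices also have the correct conditional probabilities. By induction, every finite history of $P$ has the same probability in both processes. ∎

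## 5 Hardness of Expected Outcomes and Almost-Sure Termination

The normal form transfers the completeness results of [9] to a single loop.

**Corollary 2.** *For the elementary loop of Theorem 5 with $l=0$ and $m=1$, given an input $x\in\mathbb N^d$ and a rational $q$:*

1. *deciding AST on $x$ is $\Pi^0_2$-complete;*
2. *deciding whether the expected outcome of $x_4$ equals $q$ is $\Pi^0_2$-complete;*
3. *deciding whether it is below $q$ is $\Sigma^0_2$-complete.*

**Proof:** Membership holds for all programs [9]. For hardness, apply Theorem 5 to $P;\,v_1:=1$. The termination probability of the loop and the expected outcome of $x_4$ both equal the termination probability of $P$. Take $q=1$ and use the $\Pi^0_2$-completeness of AST [9]. ∎

We now turn to termination on all inputs. The normal form does not settle this, since it only speaks about the inputs $U(e,\vec z)$.

**Definition 5 ($\mathcal{UAST}$ and $\mathcal{UPAST}$).** For $\mathbb S\in\{\mathbb Z,\mathbb Q,\mathbb R\}$, the sets $\mathcal{UAST}_{\mathbb S}$ and $\mathcal{UPAST}_{\mathbb S}$ consist of the linear loops that are AST, respectively PAST, on every $x\in\mathbb S^d$.

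The formula $\forall x\,\forall\varepsilon>0\,\exists t\colon\Pr(T_x>t)<\varepsilon$ shows that $\mathcal{UAST}_{\mathbb Z}$ and $\mathcal{UAST}_{\mathbb Q}$ are in $\Pi^0_2$. Over the reals it only gives $\Pi^1_1$. Linearity yields a much better bound.

**Lemma 3.** *$\mathcal{UAST}_{\mathbb R}\in\Delta^0_3$.*

**Proof:** We decide the problem with an oracle for $\mathcal{UH}$. Put $\gamma=1/(d+2)$. Let $A_x$ be the event that $CM_{\omega_{\le t}}x\ge0$ for all $t$, and let
$$Z=\{x\in\mathbb R^d\mid\Pr(A_x)\ge1-\gamma\}.$$
This set is invariant under positive scaling. Inspecting only the first $t$ steps, for $t=0,1,\dots$, presents it as the intersection of a computable decreasing sequence of closed semialgebraic sets.

For $0\le j\le d$ and rational $\varepsilon>0$, let $Y(j,\varepsilon)$ be the set of $j$-tuples of vectors in $Z\cap[-1,1]^d$ with Gram determinant at least $\varepsilon$. The empty tuple has determinant $1$ and sum $0$. By compactness and [20], the statement $Y(j,\varepsilon)\ne\emptyset$ is $\Pi^0_1$. Likewise, for open semialgebraic $O$, the statement $Y(j,\varepsilon)\subseteq O$ is $\Sigma^0_1$.

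Using the oracle, find the largest $j$ for which some $Y(j,\varepsilon)$ is non-empty, and find such an $\varepsilon$. Every tuple in $Y=Y(j,\varepsilon)$ is then a basis of the span of $Z$. We claim that the loop is not in $\mathcal{UAST}_{\mathbb R}$ iff
$$\forall t\ \ \forall(b_1,\dots,b_j)\in Y\colon\quad\Pr(T_{b_1+\dots+b_j}>t)\ge\gamma.\tag{4}$$
Because the guard is strict, $\Pr(T_x>t)\ge\gamma$ defines an open semialgebraic set of inputs $x$. So (4) is $\Pi^0_2$, and the oracle decides it.

If (4) holds, then the loop is not AST on the sum of any tuple in $Y$.

Conversely, let $\Pr(T_x=\infty)>0$. By Lévy's zero-one law, some finite word $w$ raises the conditional probability of this event to at least $1-\gamma$. Then $x^*=M_wx$ satisfies $\Pr(T_{x^*}=\infty)\ge1-\gamma$, and in particular $x^*\in Z$.

Take $(b_1,\dots,b_j)\in Y$. With probability at least $1-(d+1)\gamma=\gamma$, we have $T_{x^*}=\infty$ and all events $A_{b_i}$ occur. On this event, every row of every $CM_{\omega_{\le t}}$ is non-negative on all $b_i$. It is positive on $x^*$, which lies in their span, so it does not vanish on all of them. It is therefore positive on their sum. This proves (4). ∎

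**Theorem 6.** *$\mathcal{UAST}_{\mathbb Z}$ and $\mathcal{UAST}_{\mathbb Q}$ are $\Pi^0_2$-complete. $\mathcal{UAST}_{\mathbb R}$ is $\Pi^0_2$-hard and Turing equivalent to $\mathcal{UH}$. Hardness holds for elementary loops of some fixed dimension with guard $x_1>0\wedge x_2>0$.*

**Proof:** Only hardness remains. By Theorem 2, choose $D'$ such that $y_1\in W_e$ iff $D'(e,\vec y)=0$ for some $y_2,\dots,y_k\in\mathbb N$. The polynomial
$$f_e(\vec y)=y_1\big(1-D'(e,\vec y)^2\big)$$
is unbounded above on $\mathbb N^k$ iff $W_e$ is infinite.

Linearize the counter updates of Definition 4 as in Theorem 5, with standard probabilities. Let $o$ be the variable of the constant monomial, and let $F_e$ be the linear form corresponding to $f_e$. Add a variable $\xi$ that never changes, and use the guard $o>0\wedge\xi-F_e(x)>0$.

*Partial correctness:* If $f_e$ is bounded above by an integer $B$, start with the monomials of $\vec y=0$ and with $\xi=B+1$. Then no run terminates.

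Now let $f_e$ be unbounded above, and take any real input with $o>0$. Almost surely, some iteration resets all counters. From then on, the monomial variables hold $o$ times the monomials of a tuple $\vec y$, so $F_e(x)=o\cdot f_e(\vec y)$. Almost surely every tuple occurs later, and hence the guard fails.

*Total correctness:* The loop is computable from $e$, and its dimension and alphabet do not depend on $e$. Lemma 1, with $C'$ the identity, and Theorem 1 finish the proof. ∎

## 6 Hardness of Positive Almost-Sure Termination

Since $\mathrm E(T_x)=\sum_t\Pr(T_x>t)$, a loop is PAST on $x$ iff
$$\exists B\ \forall n\colon\ \sum_{t\le n}\Pr(T_x>t)\le B.$$
The inner condition is semialgebraic in $x$. It is thus decidable for rational $x$ and arithmetical in a real $x$. This gives the upper bounds.

**Lemma 4.** *PAST on a given rational input is in $\Sigma^0_2$. Moreover, $\mathcal{UPAST}_{\mathbb Z},\mathcal{UPAST}_{\mathbb Q}\in\Pi^0_3$ and $\mathcal{UPAST}_{\mathbb R}\in\Pi^1_1$.*

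For the lower bounds we need finitely many certificates per element of an r.e. set, which Theorem 2 does not provide. We use runs of counter machines instead.

A function $f\colon\Gamma^*\to\mathbb Z$ is a **rational series** if $f(w)=cN_wu$ for integer matrices $N_a$, an integer row $c$, and an integer column $u$. Constants and $w\mapsto2^{|w|}$ are rational series. Direct sums and Kronecker products show that rational series are effectively closed under sums and pointwise products, and that finitely many of them can share the same $N_a$ and $u$ [1].

**Lemma 5 (Certificates).** *From an index $e$ of an r.e. set $S\subseteq\mathbb N^2$ one can compute rational series $\mathrm{err}\ge0$, $b$ and $n$ such that $w\mapsto(b(w),n(w))$ is a bijection from $\{w\mid\mathrm{err}(w)=0\}$ onto $S$. The alphabet and the dimensions do not depend on $e$.*

**Proof:** Fix a deterministic counter machine that halts on $(e,b,n)$ iff $(b,n)\in W_e$ [14]. We turn it into a finite graph whose edges carry affine equations as tests and affine assignments to integer registers. All registers start at $0$.

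The first edge loads $e$. Two successive self-loops count up registers $b$ and $n$, which are then copied to the machine and left unchanged afterwards. Increments and successful zero tests are single edges. The branch "if $c>0$ then $c:=c-1$" becomes three edges:

- an edge with $h:=c-1$;
- a self-loop with $h:=h-1$;
- an exit edge with test $h=0$ and assignment $c:=c-1$.

For $c\in\mathbb N$, this branch can be traversed iff $c>0$, and then in exactly one way. So the paths from the start node to the halting node that pass all tests correspond bijectively to $S$.

Number the nodes, with start node $0$, and add a register for the current node. Each edge tests that this register equals its source and sets it to its target. Let $\Gamma$ be the set of edges.

For arbitrary $w\in\Gamma^*$, perform the assignments regardless of the tests. Let $\mathrm{err}(w)$ be the sum of the squared differences between the two sides of all tests met, including a final test for the halting node. Then $\mathrm{err}(w)=0$ exactly on the paths above. Each letter acts linearly on the vector consisting of the running sum and the register monomials of degree at most two. Hence $\mathrm{err}$, $b$ and $n$ are rational series. ∎

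We call words with $\mathrm{err}(w)=0$ **certificates**. The next lemma is the core of the lower bounds. It ties the expected runtime on *every* input to the approximation of one real number by fractions from $S$.

**Lemma 6 (Runtime and Approximation).** *From an index of an r.e. set $S\subseteq\mathbb N^2$ one can compute a linear loop with fixed dimension, fixed alphabet, standard probabilities and two guard inequalities, such that:*

1. *The loop is AST on every real input.*
2. *If $\xi\in\mathbb R$ satisfies $|n\xi-b|\le1$ for infinitely many $(b,n)\in S$, then the loop is not PAST on an input $x(\xi)$. This input does not depend on $S$, and it is integral if $\xi$ is.*
3. *If the loop is not PAST on a real input $x$, then some quotient $\xi$ of two coordinates of $x$ satisfies $|n\xi-b|<2$ for infinitely many $(b,n)\in S$.*

**Proof:** Take $\Gamma,\mathrm{err},b,n$ from Lemma 5. Choose common $N_a,u$ and rows $c_+,c_-,c',c''$ with
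$$c_\pm N_wu=2^{|w|}\big(2\pm b(w)\big),\qquad c'N_wu=2^{|w|}n(w),\qquad c''N_wu=1+2^{|w|}\mathrm{err}(w).$$
Let the integer $K\ge1$ bound the operator norms of all $N_a$ with respect to the maximum norm. The alphabet of the loop is $\Gamma\cup\{\uparrow,\bot\}$, so every letter has probability at least $p=2^{-|\Gamma|-2}$. Put $\Lambda=K/p^2$.

The variables are scalars $o,\alpha_1,\alpha_2,\alpha_3$, two timers $\tau_1,\tau_2$, and vectors $X_1,X_2,X_3$. The guard is
$$o>0\ \wedge\ \tau_1+\alpha_3>0.$$
Every letter first executes $(\tau_1,\tau_2):=(\tau_2-o,\ \tau_1-o)$. It then continues as follows.

- **Letter $\uparrow$:** set $(\alpha_1,\alpha_2,\alpha_3):=(\Lambda\alpha_1,\Lambda\alpha_2,2\Lambda\alpha_3)$, and then $X_i:=\alpha_iu$ for $i=1,2,3$.
- **Letter $a\in\Gamma$:** set $X_i:=K^{-1}N_aX_i$ for $i=1,2,3$.
- **Letter $\bot$:** add $\rho_+$ to $\tau_1$ and $\rho_-$ to $\tau_2$, where $\rho_\pm=c_\pm X_1\mp c'X_2-c''X_3$. Then set all $\alpha_i$ and $X_i$ to zero.

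Multiplying every update matrix by $K$ makes it integral and changes no sign in the guard. We may therefore analyze the updates as written.

From now on, $o$ and $\alpha_i$ denote initial values, and $\tau$ denotes the larger initial timer. We may assume $o>0$, since otherwise $T_x=0$. Let $t_\bot$ be the position of the first $\bot$ in $\omega$; it has finite expectation. Let $j$ be the number of letters $\uparrow$ before it, and let $\rho=\min(\rho_+,\rho_-)$ at that moment.

If $j\ge1$, let $w\in\Gamma^*$ be the word between the last of these $\uparrow$ and the first $\bot$, and put $\ell=|w|$. The last $\uparrow$ overwrote the $X_i$, so for every input
$$\rho=\Lambda^jK^{-\ell}\Big(2^\ell\big(2\alpha_1-|b(w)\alpha_1-n(w)\alpha_2|\big)-2^j\alpha_3\big(1+2^\ell\mathrm{err}(w)\big)\Big).\tag{5}$$

*Proof of (1).* From time $t_\bot$ on, the variables $\alpha_i$ and $X_i$ hold zero. At time $t\ge t_\bot$, one of the timers is at most $\tau+\rho-to$. Since the timers are swapped in every step, the guard inspects this timer at every second step. Hence
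$$T_x\le t_\bot+\max\{0,(\tau+\rho)/o\}+2,\tag{6}$$
which is almost surely finite.

*Proof of (2).* Let $x(\xi)$ have $o=1$, $(\alpha_1,\alpha_2,\alpha_3)=(2,2\xi,1)$, and zeros elsewhere. Let $w$ be a certificate of length $\ell$ with $|n(w)\xi-b(w)|\le1$. The sequence $\omega$ begins with $\uparrow^\ell w\bot$ with probability at least $p^{2\ell+1}$.

On this event, at each time $t\le2\ell$, the second guard expression equals $(2\Lambda)^{\min(t,\ell)}-t$, which is positive. By (5),
$$\rho\ge\Lambda^\ell K^{-\ell}(2\cdot2^\ell-2^\ell)=2^\ell p^{-2\ell}.$$
At times $t>2\ell$ both timers are at least $\rho-t$, so $T_{x(\xi)}\ge\rho$. Thus $\mathrm E(T_{x(\xi)})\ge p\,2^\ell$. There are infinitely many such certificates, so $\ell$ can be taken arbitrarily large.

*Proof of (3).* Fix $x$ with $\mathrm E(T_x)=\infty$. By (6), $\rho$ is not bounded above. Letters in $\Gamma$ do not increase the norms of the $X_i$, and $\uparrow$ overwrites these vectors. Therefore:

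$(\ast)$ For every $J$, the value $\rho$ is bounded on the runs with $j\le J$, including those with $j=0$.

Suppose $\alpha_3\le0$, and put $t_0=\max\{0,\lceil\tau/o\rceil\}$. If $t_\bot>t_0$, then the guard fails by time $t_0$. Otherwise $j\le t_0$, and $(\ast)$ and (6) bound $T_x$ by a constant. This contradicts the choice of $x$, so $\alpha_3>0$.

Suppose $\alpha_1\le0$. Then (5) is negative for all $j\ge1$, and $\rho$ is bounded above by $(\ast)$. So $\alpha_1>0$, and we put $\xi=\alpha_2/\alpha_1$.

For $j\ge1$ there are three cases.

- The word $w$ is not a certificate. Then $\mathrm{err}(w)\ge1$, and (5) is negative as soon as $2^j\alpha_3\ge2\alpha_1$. This threshold does not depend on $w$.
- It is a certificate with $|n(w)\xi-b(w)|\ge2$. Then (5) is negative.
- It is a certificate with $|n(w)\xi-b(w)|<2$. Then (5) is negative once $j$ exceeds a threshold depending on $w$.

If only finitely many words fell under the third case, then one $J$ would give $\rho<0$ whenever $j>J$. By $(\ast)$, $\rho$ would be bounded above. So there are infinitely many such words, and by Lemma 5 they yield infinitely many pairs in $S$. ∎

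We first apply the lemma to discrete inputs.

**Theorem 7.** *PAST of a linear loop on a given integer input is $\Sigma^0_2$-complete. $\mathcal{UPAST}_{\mathbb Z}$ and $\mathcal{UPAST}_{\mathbb Q}$ are $\Pi^0_3$-complete. Hardness holds for elementary loops of some fixed dimension with guard $x_1>0\wedge x_2>0$ that are AST on all real inputs.*

**Proof:** Membership is Lemma 4. For the first claim, apply Lemma 6 to $S=\{(0,n)\mid n\in W_e\}$. The loop is PAST on $x(0)$ iff $W_e$ is finite.

For the second claim, use $S=\{(jn,n)\mid(j,n)\in W_e,\ n\ge1\}$. If $\{n\mid(j,n)\in W_e\}$ is infinite for some $j$, then the loop is not PAST on the integer input $x(j)$.

Suppose instead that all these sets are finite. For any real $\xi$, the inequality $|n\xi-jn|<2$ forces $|\xi-j|<2$, so it holds for only finitely many pairs in $S$. By Lemma 6(3), the loop is PAST on all real inputs. Theorem 1 and Lemma 1 finish the proof. ∎

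A real input can encode a whole infinite branch of a tree. This gives our main hardness result.

**Theorem 8.** *$\mathcal{UPAST}_{\mathbb R}$ is $\Pi^1_1$-complete. Hardness holds for elementary loops of some fixed dimension with guard $x_1>0\wedge x_2>0$ that are AST on all real inputs.*

**Proof:** Membership is Lemma 4. Let $\mathcal T\subseteq\mathbb N^*$ be a decidable tree. Encode a non-empty node $\sigma=(\sigma_1,\dots,\sigma_k)$ by the string of decimal digits
$$\hat\sigma=0^{\sigma_1}10\ 0^{\sigma_2}10\ \cdots\ 0^{\sigma_k}10.$$
Put $n_\sigma=10^{|\hat\sigma|}$, and define $b_\sigma$ by $b_\sigma/n_\sigma=0.\hat\sigma$. Apply Lemma 6 to the set $S$ of all $(b_\sigma,n_\sigma)$ with non-empty $\sigma\in\mathcal T$.

*Partial correctness:* Suppose $\mathcal T$ has an infinite branch, and let $\xi$ be the real whose digits encode it. Then $0\le n_\sigma\xi-b_\sigma\le1/9$ for all nodes $\sigma$ on the branch. So the loop is not PAST on $x(\xi)$.

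Conversely, suppose the loop is not PAST on some real input. By Lemma 6(3) there is a $\xi$ with $|\xi-0.\hat\sigma|<2/n_\sigma$ for infinitely many $\sigma\in\mathcal T$.

Assume that two of these nodes, $\sigma$ and $\sigma'$, are incomparable. Their strings first differ at a position $i$ smaller than both lengths, because each block ends in $10$. As all digits are $0$ or $1$,
$$\tfrac89\cdot10^{-i}\ \le\ |0.\hat\sigma-0.\hat\sigma'|\ <\ \frac2{n_\sigma}+\frac2{n_{\sigma'}}\ \le\ \tfrac4{10}\cdot10^{-i},$$
which is false. So these infinitely many nodes form a chain. Hence $\mathcal T$ has an infinite branch, and $\xi$ encodes it.

*Total correctness:* An index of $S$, and thus the loop, is computable from a decision procedure for $\mathcal T$. Theorem 1(2) and Lemma 1 finish the proof. ∎

For commuting diagonalizable updates, PAST on all algebraic inputs implies PAST on all real inputs [13]. Without commutativity, even the computable inputs do not suffice.

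**Corollary 3.** *Some elementary loop is AST on all real inputs and PAST on all computable real inputs, but is not PAST on all real inputs.*

**Proof:** Apply the construction of Theorem 8 to the tree of Theorem 1(3). A computable input with infinite expected runtime would give a computable $\xi$ that encodes a branch. Since the digits of $\xi$ are all $0$ or $1$, they can be computed from approximations of $\xi$. The branch would then be computable, a contradiction. The computable reals form a ring, so Lemma 1(2) transfers the claim to the elementary loop. ∎

## 7 Conclusion

The normal form suggested in [9] exists for output distributions. The sampler can be fixed once and for all, and the whole computation fits into one polynomial test. What cannot be required is that sampling ends before that test is used. After linearization, a single loop with a permutation, an idempotent matrix and a fair coin produces the output distribution of every program with the given numbers of inputs and outputs.

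For the search for easier subclasses, this means that linear updates, a single loop, and the absence of tests in its body do not lower the complexity of AST or PAST on discrete inputs. On real inputs the two notions move far apart. AST of linear loops stays Turing equivalent to the universal halting problem, whereas PAST is $\Pi^1_1$-complete. In particular, no proof system with an arithmetical set of theorems is sound and complete for PAST of linear loops over the reals.

We made no attempt to keep the dimensions small. Further research could determine the least dimensions at which these phenomena occur, and whether one homogeneous guard inequality suffices in Theorems 6 to 8.
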